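\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\E}{\mathbb E}
\newcommand{\Ric}{\operatorname{Ric}}

\begin{document}

\title{A Short Proof of the Finite-Horizon Bounded Real Lemma
for Infinite-Dimensional Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the finite-horizon stochastic bounded real
lemma of Shen, Zhang, Meng, and Tang under their hypotheses. The state lies in
a separable Hilbert space, the drift contains an arbitrary $C_0$-semigroup
generator, the other coefficients are deterministic, bounded, and strongly
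measurable, and the Brownian motion is one-dimensional. The lemma states that
the disturbance gain is below $\gamma$ exactly when an operator Riccati equation
has a unique strongly regular mild solution. We add to $\gamma^2$ a nonnegative
scalar penalty that depends on the unknown and makes the Riccati nonlinearity
globally Lipschitz. One contraction solves the penalized equation on the whole
horizon, and elementary test inputs show that the penalty vanishes when the
gain is below $\gamma$. The proof uses no Lyapunov equations, no continuation
in time, and no approximation of the generator. The Nash verification theorem
for the mixed $H_2/H_\infty$ game, which assumes a strongly regular coupled
Riccati pair, follows by substitution.
\end{abstract}

\begin{IEEEkeywords}
Infinite-dimensional systems, stochastic bounded real lemma, operator Riccati
equations, penalization, stochastic $H_2/H_\infty$ control
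\end{IEEEkeywords}

\section{Introduction}

A mixed $H_2/H_\infty$ design seeks a small quadratic cost while keeping the
gain from disturbance to output below a level $\gamma$. In the Nash-game
formulation \cite{limebeer,chen}, the bounded real lemma converts this gain
requirement into a Riccati equation. When the disturbance enters the diffusion
through a coefficient $C_2$, the equation contains the inverse of the weight
$\gamma^2I+C_2^*PC_2$. The difficulty is to construct the unknown $P$ on the
whole horizon while keeping this weight uniformly positive.

Shen, Zhang, Meng, and Tang \cite[Theorem~15]{shen} proved the finite-horizon
lemma for stochastic evolution equations with an unbounded generator and
otherwise bounded deterministic coefficients. As they observe, it is a case of
L\"u's equivalence between uniform convexity and strongly regular Riccati
solvability \cite[Theorem~2.2]{lu}, whose matrix version is due to Sun, Li, and
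Yong \cite{sly}. These proofs construct a sequence of feedbacks and Lyapunov
solutions, bound every term, establish monotonicity and convergence, and pass
to the limit. In infinite dimensions they also regularize in order to apply
It\^o's formula, by resolvents in \cite{lu} and by Yosida approximation and
time mollification in \cite{shen}.

Other constructions are known in finite dimensions. For constant matrices,
Hinrichsen and Pritchard \cite{hp} continue a local solution backward in time.
This does not transfer directly to measurable coefficients, for which the
weight can jump (Section~\ref{sec:example}). For random coefficients, the
solution has been obtained from a stochastic Hamiltonian system \cite{du,sxy}
or from the value flow \cite{ding}. A discrete-time bounded real lemma in
Hilbert spaces is given in \cite{li}.

Under the hypotheses of \cite{shen}, this paper provides the following:
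\begin{itemize}
\item \textbf{Riccati solvability by one contraction:}
We raise $\gamma^2$ by the least $\theta\ge0$ that keeps the weight at least
$\eta(1+\|P\|)I$, where $\eta>0$ is a constant. The resulting equation is
globally Lipschitz. Its solution solves the exact Riccati equation of a problem
with a larger cost, so it inherits bounds independent of $\eta$ from the strict
gain condition. For small $\eta$ these bounds force $\theta=0$ a.e. This proves
every assertion of \cite[Theorem~15]{shen}.
\item \textbf{Verification without approximation:}
The quadratic identity for mild solutions follows from It\^o's formula for a
fixed quadratic form and Fubini's theorem. Given a strongly regular coupled
Riccati pair, we recover the Nash inequalities and the strict attenuation of
\cite[Theorem~18]{shen}.
\end{itemize}

Several ingredients are borrowed. The lower bound on the cost and the
short-pulse test of the weight come from \cite{sly},
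\cite[Proposition~3.5]{lu}, and \cite[Lemmas~13 and~14]{shen}, where they are
applied to Lyapunov solutions; see also \cite{hp}. Propagating a mild solution
by the semigroup to obtain an ordinary It\^o process is the idea behind the
mild It\^o formula of Da Prato, Jentzen, and R\"ockner \cite{djr}. Modifying a
nonlinearity and removing the modification by a priori bounds is a standard
device, and Qian and Zhou \cite{qz} replace certain constrained Riccati
equations by unconstrained systems in a different way. Our penalty resembles
the diagonal shift of a Hessian in optimization \cite[Section~3.4]{nw}, and
switching $\gamma$ to prevent finite escape appears in \cite{bolzern}. The
contribution here is the particular penalty and its use in place of the
Lyapunov iteration, for which we know of no earlier source.

Section~\ref{sec:prelim} collects notation and standard tools, and
Section~\ref{sec:game} recalls the game. The bounded real lemma is proved in
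Section~\ref{sec:sbrl} and applied to the game in Section~\ref{sec:nash}.
Section~\ref{sec:example} computes the penalty in a scalar example, and
Section~\ref{sec:conclusion} compares the proof with its predecessors.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spaces and Notation}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration
$\mathbb F=\{\mathcal F_s\}$, and fix $0\le t<T$. The spaces $H,U,V,Z_1,Z_2$
are real separable Hilbert spaces, with $V\ne\{0\}$. Vector norms are written
$|\cdot|$ and operator norms $\|\cdot\|$.
\begin{itemize}
\item $\mathcal S(H)$: the bounded self-adjoint operators on $H$.
\item $\lambda(F)=\inf_{|e|=1}\langle Fe,e\rangle$ for $F\in\mathcal S(V)$. The
function $\lambda$ is $1$-Lipschitz, $\lambda(F+aI)=\lambda(F)+a$, and
$\|F^{-1}\|\le1/\lambda(F)$ if $\lambda(F)>0$.
\item $L^\infty$: the deterministic, strongly measurable, essentially bounded
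operator functions between the indicated spaces. We use representatives that
are bounded everywhere.
\item $C_{\mathcal S}$: the bounded strongly continuous maps
$[t,T]\to\mathcal S(H)$, a Banach space under $\sup_s\|P(s)\|$.
\item $L^2_{\mathbb F}(\tau,T;H)$: the predictable processes with
$\|\varphi\|_\tau^2:=\E\int_\tau^T|\varphi|^2\,ds<\infty$. We put
$\mathcal U[\tau,T]=L^2_{\mathbb F}(\tau,T;U)$ and
$\mathcal V[\tau,T]=L^2_{\mathbb F}(\tau,T;V)$.
\item An \emph{initial pair} $(\tau,\xi)$ consists of $\tau\in[t,T]$ and
$\xi\in L^2(\Omega,\mathcal F_\tau;H)$.
\end{itemize}
By separability, $L^\infty$ is closed under products and adjoints, and
$\|F(\cdot)\|$ and $\lambda(F(\cdot))$ are measurable for self-adjoint
$F\in L^\infty$. If $\delta I\le F\le bI$ with $\delta>0$, then
$F^{-1}=b^{-1}\sum_{j\ge0}(I-F/b)^j$ also belongs to $L^\infty$.

\subsection{Assumptions and System Model}

\begin{assum}\label{as:main}
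The operator $A$ generates a $C_0$-semigroup $S(\cdot)$ on $H$. The
coefficients $A_1,A_2:H\to H$, $B_1,B_2:U\to H$, $C_1,C_2:V\to H$, and
$M:H\to Z_1$ belong to $L^\infty$.
\end{assum}

\begin{assum}\label{as:N}
The coefficient $N:U\to Z_2$ belongs to $L^\infty$, and $N^*N=I$ a.e.
\end{assum}

Assumption~\ref{as:main} is in force throughout, and we set
$m=\sup_{0\le s\le T}\|S(s)\|$. Assumption~\ref{as:N} is needed only for the
game. With time arguments suppressed, the system is
\begin{equation}\label{eq:system}
\begin{aligned}
dX&=[(A+A_1)X+B_1u+C_1v]\,ds+[A_2X+B_2u+C_2v]\,dW,\qquad X(\tau)=\xi,\\
z&=(MX,Nu)\in Z_1\times Z_2.
\end{aligned}
\end{equation}

\subsection{Two Standard Facts from Stochastic Analysis}

The first fact is linear well-posedness \cite[Lemma~3.1]{lu}. The stated
dependence of the constant follows from the It\^o isometry and Gronwall's
inequality.

\begin{proposition}\label{prop:wp}
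Let $F,G:H\to H$ belong to $L^\infty$, let $(\tau,\xi)$ be an initial pair, and
let $f,g\in L^2_{\mathbb F}(\tau,T;H)$. The equation
$dX=[(A+F)X+f]\,ds+[GX+g]\,dW$, $X(\tau)=\xi$, has a unique adapted,
mean-square continuous mild solution, which we take predictable. Moreover,
\[
\sup_{\tau\le s\le T}\E|X(s)|^2
\le C\bigl(\E|\xi|^2+\|f\|_\tau^2+\|g\|_\tau^2\bigr),
\]
where $C$ depends only on $T$, $m$, $\|F\|_\infty$, and $\|G\|_\infty$.
\end{proposition}

The second is the ordinary It\^o formula \cite[Theorem~4.32]{dz} for a fixed
$D_0\in\mathcal S(H)$. If $Y(s)=y+\int_\tau^sa\,d\sigma+\int_\tau^sb\,dW$ with
$y\in L^2(\Omega,\mathcal F_\tau;H)$ and $a,b\in L^2_{\mathbb F}(\tau,r;H)$,
then
\begin{equation}\label{eq:ito}
\E\langle D_0Y(r),Y(r)\rangle=\E\langle D_0y,y\rangle
+\E\int_\tau^r\bigl(2\langle D_0Y,a\rangle+\langle D_0b,b\rangle\bigr)\,ds.
\end{equation}
The stochastic integral in It\^o's formula has mean zero by the
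Burkholder--Davis--Gundy inequality, because $\sup_s|Y(s)|$ and
$(\int_\tau^r|b|^2ds)^{1/2}$ are both square integrable.

\subsection{Mild Operator Equations}

For self-adjoint $D:H\to H$ in $L^\infty$, define
\[
\mathcal I[D](s)x=\int_s^TS(r-s)^*D(r)S(r-s)x\,dr,\qquad x\in H.
\]
Thus $P=\mathcal I[D]$ is the mild form of $\dot P+PA+A^*P+D=0$, $P(T)=0$.
On a Hilbert space both $S$ and $S^*$ are strongly continuous, so dominated
convergence gives $\mathcal I[D]\in C_{\mathcal S}$. We record Picard's theorem
in this setting, with Bielecki's weighted-norm proof.

\begin{lem} \textit{(Globally Lipschitz equations)}\label{lem:picard}
Let $\mathfrak F:[t,T]\times\mathcal S(H)\to\mathcal S(H)$ satisfy
$\|\mathfrak F(s,P)-\mathfrak F(s,P')\|\le k\|P-P'\|$ for all $s,P,P'$, and let
$\mathfrak F(\cdot,P(\cdot))\in L^\infty$ for every $P\in C_{\mathcal S}$. Then
$P=\mathcal I[\mathfrak F(\cdot,P(\cdot))]$ has a solution in $C_{\mathcal S}$.
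\end{lem}

\begin{pf}
Give $C_{\mathcal S}$ the equivalent norm $\sup_se^{-\beta(T-s)}\|P(s)\|$ with
$\beta>m^2k$. Since $\int_s^Te^{\beta(T-r)}dr\le\beta^{-1}e^{\beta(T-s)}$, the
map $P\mapsto\mathcal I[\mathfrak F(\cdot,P(\cdot))]$ is a contraction with
constant $m^2k/\beta$.
\end{pf}

\section{The Mixed $H_2/H_\infty$ Closed-Loop Game}\label{sec:game}

Fix $\gamma>0$. The disturbance and the controller minimize, respectively,
\[
J_1(\tau,\xi;u,v)=\gamma^2\|v\|_\tau^2-\|MX\|_\tau^2-\|u\|_\tau^2,\qquad
J_2(\tau,\xi;u,v)=\|MX\|_\tau^2+\|u\|_\tau^2.
\]
For a feedback $K:H\to U$ in $L^\infty$, let $\mathcal L_K$ be the operator
$v\mapsto z$ on $\mathcal V[t,T]$ determined by \eqref{eq:system} with $u=KX$
and $X(t)=0$. Strict attenuation means $\|\mathcal L_K\|<\gamma$.

\begin{defn}
Feedbacks $K_U:H\to U$ and $K_V:H\to V$ in $L^\infty$ form a \emph{closed-loop
Nash equilibrium} on $[t,T]$ if, for every initial pair and all
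$u\in\mathcal U[\tau,T]$ and $v\in\mathcal V[\tau,T]$,
\begin{equation}\label{eq:nash}
J_1(\tau,\xi;u^*,v^*)\le J_1(\tau,\xi;K_UX,v),\qquad
J_2(\tau,\xi;u^*,v^*)\le J_2(\tau,\xi;u,K_VX).
\end{equation}
Here $u^*=K_UX^*$ and $v^*=K_VX^*$, the state $X^*$ is generated by both
feedbacks, and each $X$ is generated by the inputs displayed with it.
\end{defn}

\section{Stochastic Bounded Real Lemma}\label{sec:sbrl}

With $u=0$, system \eqref{eq:system} becomes
\begin{equation}\label{eq:dist}
dX=[(A+A_1)X+C_1v]\,ds+[A_2X+C_2v]\,dW,\qquad X(\tau)=\xi.
\end{equation}
The disturbance operator
$\mathcal L:\mathcal V[t,T]\to L^2_{\mathbb F}(t,T;Z_1)$ is given by
$\mathcal Lv=MX$ for the initial pair $(t,0)$.

For $\Psi:H\to V$ in $L^\infty$, the substitution $v=\Psi X+w$ turns
\eqref{eq:dist} into a system of the same form, with input $w$ and with
$A_i+C_i\Psi$ in place of $A_i$. By Proposition~\ref{prop:wp}, for a given
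initial pair every $w\in\mathcal V[\tau,T]$ arises from exactly one $v$, and
\begin{equation}\label{eq:closed}
\sup_{\tau\le s\le T}\E|X(s)|^2\le C_\Psi\bigl(\E|\xi|^2+\|w\|_\tau^2\bigr).
\end{equation}

We need the Riccati equation for general self-adjoint weights $Q:H\to H$ and
$R:V\to V$ in $L^\infty$. Put
\[
J^{Q,R}(\tau,\xi;v)=\E\int_\tau^T
\bigl(\langle QX,X\rangle+\langle Rv,v\rangle\bigr)\,ds,\qquad
\Phi(P)=PC_1+A_2^*PC_2.
\]

\begin{defn}\label{def:ric}
A function $P\in C_{\mathcal S}$ is a \emph{strongly regular mild solution} of
$\Ric(Q,R)$ if its \emph{weight} $\Lambda=R+C_2^*PC_2$ satisfies
$\Lambda\ge\delta I$ a.e.\ for some $\delta>0$, and
\begin{equation}\label{eq:ric}
P=\mathcal I\bigl[PA_1+A_1^*P+A_2^*PA_2+Q-\Phi(P)\Lambda^{-1}\Phi(P)^*\bigr].
\end{equation}
Its \emph{feedback} is $\Psi=-\Lambda^{-1}\Phi(P)^*$, which belongs to
$L^\infty$.
\end{defn}

The \emph{bounded-real equation} is $\Ric(-M^*M,\gamma^2I)$. Its cost is
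$J_1(\tau,\xi;0,v)$, its weight is $\Lambda^\gamma(P)=\gamma^2I+C_2^*PC_2$, and
for it Definition~\ref{def:ric} coincides with \cite[Definition~7]{shen}.

\begin{lem} \textit{(Completion of squares)}\label{lem:square}
Let $P$ be a strongly regular mild solution of $\Ric(Q,R)$. For every initial
pair and every $v\in\mathcal V[\tau,T]$,
\begin{equation}\label{eq:square}
J^{Q,R}(\tau,\xi;v)=\E\langle P(\tau)\xi,\xi\rangle
+\E\int_\tau^T\langle\Lambda w,w\rangle\,ds,\qquad w=v-\Psi X.
\end{equation}
Consequently, the closed-loop input $v=\Psi X$ is the unique minimizer, the
minimum is $\E\langle P(\tau)\xi,\xi\rangle$, and $\Ric(Q,R)$ has no other
strongly regular mild solution.
\end{lem}

\begin{pf}
Let $D$ be the bracket in \eqref{eq:ric}, and put $f=A_1X+C_1v$ and
$g=A_2X+C_2v$. Fix $r\in[\tau,T]$. Applying $S(r-s)$ to the mild formula for
$X(s)$ gives
\[
S(r-s)X(s)=S(r-\tau)\xi+\int_\tau^sS(r-\sigma)f(\sigma)\,d\sigma
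+\int_\tau^sS(r-\sigma)g(\sigma)\,dW(\sigma),\qquad \tau\le s\le r.
\]
The integrands do not depend on $s$, so \eqref{eq:ito} applies with
$D_0=D(r)$. Writing $D_{r,s}=S(r-s)^*D(r)S(r-s)$, we get
\[
\E\langle D(r)X(r),X(r)\rangle=\E\langle D_{r,\tau}\xi,\xi\rangle
+\E\int_\tau^r\bigl(2\langle D_{r,s}X(s),f(s)\rangle
+\langle D_{r,s}g(s),g(s)\rangle\bigr)\,ds.
\]
Integrate over $r\in[\tau,T]$. Fubini's theorem applies because $D_{r,s}$ is
uniformly bounded and $X,f,g$ are square integrable. Since
$\int_s^TD_{r,s}x\,dr=P(s)x$ for all $x\in H$, the result is
\[
0=\E\langle P(\tau)\xi,\xi\rangle+\E\int_\tau^T
\bigl(2\langle PX,f\rangle+\langle Pg,g\rangle-\langle DX,X\rangle\bigr)\,ds.
\]
Add $J^{Q,R}(\tau,\xi;v)$ to both sides and insert $f$, $g$, and $D$. With
$\Phi=\Phi(P)$, the integrand becomes
\[
\langle\Lambda v,v\rangle+2\langle\Phi^*X,v\rangle
+\langle\Phi\Lambda^{-1}\Phi^*X,X\rangle=\langle\Lambda w,w\rangle,
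\]
which proves \eqref{eq:square}. As $\Lambda\ge\delta I$, the minimum is
attained exactly at $w=0$. In particular,
$\langle P(\tau)x,x\rangle=\min_vJ^{Q,R}(\tau,x;v)$ for $x\in H$, and this
determines the self-adjoint operator $P(\tau)$.
\end{pf}

The next lemma replaces the Lyapunov iteration. It assumes nothing about
$\|\mathcal L\|$.

\begin{lem} \textit{(Penalized Riccati equation)}\label{lem:penalty}
For all $\gamma,\eta>0$, there are a bounded measurable function
$\theta:[t,T]\to[0,\infty)$ and a strongly regular mild solution $P$ of
$\Ric(-M^*M,(\gamma^2+\theta)I)$ whose weight $\Lambda$ satisfies
\begin{equation}\label{eq:contact}
\lambda(\Lambda(s))=\eta\bigl(1+\|P(s)\|\bigr)
\qquad\text{whenever }\theta(s)>0.
\end{equation}
\end{lem}

\begin{pf}
At a fixed time $s$, define for every $P\in\mathcal S(H)$
\[
\theta(P)=\max\bigl\{0,\ \eta(1+\|P\|)-\lambda(\Lambda^\gamma(P))\bigr\},
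\qquad\Lambda(P)=\Lambda^\gamma(P)+\theta(P)I.
\]
Then $\lambda(\Lambda(P))\ge\eta(1+\|P\|)$, with equality if $\theta(P)>0$.
The maps $\Phi$ and $\Lambda$ are globally Lipschitz in $P$, uniformly in $s$,
because $\|\cdot\|$ and $\lambda$ are $1$-Lipschitz. With
$\kappa=\|C_1\|_\infty+\|A_2\|_\infty\|C_2\|_\infty$, the operator
$\Psi(P)=-\Lambda(P)^{-1}\Phi(P)^*$ satisfies
\begin{equation}\label{eq:gainbound}
\|\Psi(P)\|\le\frac{\kappa\|P\|}{\eta(1+\|P\|)}\le\frac\kappa\eta
\qquad\text{for all }P\in\mathcal S(H).
\end{equation}
Let primes denote evaluation at a second operator $P'$. Expanding the
right-hand side verifies that
\[
\Phi'(\Lambda')^{-1}(\Phi')^*-\Phi\Lambda^{-1}\Phi^*
=(\Phi-\Phi')\Psi'+\Psi^*(\Phi-\Phi')^*+\Psi^*(\Lambda-\Lambda')\Psi'.
\]
By \eqref{eq:gainbound}, the map
\[
\mathfrak F(s,P)=PA_1+A_1^*P+A_2^*PA_2-M^*M-\Phi(P)\Lambda(P)^{-1}\Phi(P)^*
\]
is therefore globally Lipschitz in $P$, uniformly in $s$. The closure
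properties of $L^\infty$ give $\mathfrak F(\cdot,P(\cdot))\in L^\infty$ for
$P\in C_{\mathcal S}$. Take the solution $P$ from Lemma~\ref{lem:picard}, and
let $\theta(s)$ be the value of $\theta(P(s))$ at time $s$. This function is
bounded and measurable. The fixed-point equation is \eqref{eq:ric} with
$Q=-M^*M$ and $R=(\gamma^2+\theta)I$, its weight is at least $\eta I$, and
\eqref{eq:contact} holds by construction.
\end{pf}

\begin{thm} \textit{(Stochastic bounded real lemma)}\label{thm:sbrl}
Let Assumption~\ref{as:main} hold, and let $t\in[0,T)$ and $\gamma>0$. Then
(i) and (ii) are equivalent:
\begin{enumerate}
\item[(i)] $\|\mathcal L\|<\gamma$ on $[t,T]$;
\item[(ii)] the bounded-real equation has a unique strongly regular mild
solution $P$ on $[t,T]$.
\end{enumerate}
When they hold, $\Psi=-\Lambda^\gamma(P)^{-1}\Phi(P)^*$ belongs to $L^\infty$.
For every $\xi\in L^2(\Omega,\mathcal F_t;H)$, the closed-loop input
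$v^*=\Psi X^*$ is the unique minimizer of $J_1(t,\xi;0,\cdot)$ over
$\mathcal V[t,T]$, and the minimum is $\E\langle P(t)\xi,\xi\rangle$.
\end{thm}

\begin{pf}
Uniqueness and the final assertions follow from Definition~\ref{def:ric} and
Lemma~\ref{lem:square}. It remains to show that (i) is equivalent to the
existence of $P$.

Suppose that $P$ exists. For $X(t)=0$ and $w=v-\Psi X$, estimate
\eqref{eq:closed} gives $\|\mathcal Lv\|_t^2\le c_0\|w\|_t^2$ with a constant
$c_0>0$. By \eqref{eq:square},
\[
\gamma^2\|v\|_t^2-\|\mathcal Lv\|_t^2\ge\delta\|w\|_t^2
\ge(\delta/c_0)\|\mathcal Lv\|_t^2,
\]
so $\|\mathcal L\|\le\gamma(1+\delta/c_0)^{-1/2}<\gamma$.

Conversely, suppose that $\ell:=\|\mathcal L\|<\gamma$, and fix
$0<\varepsilon<\gamma^2-\ell^2$.

\smallskip\noindent\textbf{Step 1: a lower bound that survives penalization.}
Let $\tau\in[t,T]$, $x\in H$, and $v\in\mathcal V[\tau,T]$. The state with
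$X(\tau)=x$ is the sum of the response to $v$ from zero and the free response
to $x$. Extend $v$ by zero to $[t,\tau)$ to estimate the first, and use
Proposition~\ref{prop:wp} for the second. This gives
$\|MX\|_\tau\le\ell\|v\|_\tau+c_1|x|$, with $c_1$ independent of $\tau,x,v$.
By Young's inequality,
\begin{equation}\label{eq:lower}
\gamma^2\|v\|_\tau^2-\|MX\|_\tau^2\ge\varepsilon\|v\|_\tau^2-\mu|x|^2,\qquad
\mu:=c_1^2+\frac{\ell^2c_1^2}{\gamma^2-\ell^2-\varepsilon}.
\end{equation}
Now choose $\eta>0$ with $\eta(1+\mu)<\varepsilon$. Let $\theta$ and $P$ be
given by Lemma~\ref{lem:penalty}, with weight $\Lambda$ and feedback $\Psi$.
Since $\theta\ge0$, the penalized cost is at least the left-hand side of
\eqref{eq:lower}. Applying \eqref{eq:square} to that cost, with $v=\Psi X+w$,
we obtain
\begin{equation}\label{eq:key}
\langle P(\tau)x,x\rangle+\E\int_\tau^T\langle\Lambda w,w\rangle\,ds
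\ge\varepsilon\|w+\Psi X\|_\tau^2-\mu|x|^2
\qquad\text{for all }w\in\mathcal V[\tau,T].
\end{equation}

\smallskip\noindent\textbf{Step 2: test inputs.}
Taking $w=0$ in \eqref{eq:key} gives $P(\tau)\ge-\mu I$. Also $P(\tau)\le0$,
because $\langle P(\tau)x,x\rangle$ is the minimum of the penalized cost and
$v=0$ has cost $-\|MX\|_\tau^2$. Hence
\begin{equation}\label{eq:Pbound}
\|P(\tau)\|\le\mu\qquad\text{for all }\tau\in[t,T].
\end{equation}

Next take $x=0$ and $w=\mathbf 1_{[\tau,\tau+h]}\,e$, where $e\in V$ is a unit
vector and $0<h\le T-\tau$. By \eqref{eq:closed},
$\E|\Psi(s)X(s)|^2\le c_2^2h$ with $c_2$ independent of $s$ and $h$. The
triangle inequality in $L^2([\tau,\tau+h]\times\Omega;V)$ gives
$\|w+\Psi X\|_\tau\ge\sqrt h-c_2h$. For small $h$, \eqref{eq:key} thus yields
\[
\frac1h\int_\tau^{\tau+h}\langle\Lambda(s)e,e\rangle\,ds
\ge\varepsilon\bigl(1-c_2\sqrt h\bigr)^2.
\]
Let $h\downarrow0$. Lebesgue's differentiation theorem, applied for each $e$ in
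a countable dense subset of the unit sphere, gives
\begin{equation}\label{eq:Lbound}
\lambda(\Lambda(\tau))\ge\varepsilon\qquad\text{for a.e. }\tau\in[t,T].
\end{equation}

\smallskip\noindent\textbf{Step 3: the penalty vanishes.}
Wherever $\theta(s)>0$, relations \eqref{eq:contact} and \eqref{eq:Pbound} give
$\lambda(\Lambda(s))\le\eta(1+\mu)<\varepsilon$. By \eqref{eq:Lbound}, this
happens only on a null set. So $\theta=0$ a.e., and $P$ is a strongly regular
mild solution of the bounded-real equation.
\end{pf}

\begin{rem}
The constants $\varepsilon$ and $\mu$ are fixed before $\eta$, and no limit in
$\eta$ is taken. The constant $c_2$ may depend on $\eta$, but it disappears as
$h\downarrow0$. By uniqueness, the final $P$ does not depend on $\varepsilon$.
Letting $\varepsilon\uparrow\gamma^2-\ell^2$ along a sequence in
\eqref{eq:Lbound} therefore recovers the margin
$\Lambda^\gamma(P)\ge(\gamma^2-\|\mathcal L\|^2)I$ a.e.\ found in \cite{shen}.
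\end{rem}

\section{Nash Verification from Coupled Riccati Equations}\label{sec:nash}

For feedbacks $K_U,K_V$ and operator functions $P_1,P_2$, write
\begin{align*}
F_U&=A_1+B_1K_U,&G_U&=A_2+B_2K_U,&
\Lambda_V&=\gamma^2I+C_2^*P_1C_2,&\Upsilon_V&=P_1C_1+G_U^*P_1C_2,\\
F_V&=A_1+C_1K_V,&G_V&=A_2+C_2K_V,&
\Lambda_U&=I+B_2^*P_2B_2,&\Upsilon_U&=P_2B_1+G_V^*P_2B_2.
\end{align*}
The following hypothesis is \cite[Assumption~16]{shen}.

\begin{assum}\label{as:coupled}
There are $P_1,P_2\in C_{\mathcal S}$ and $K_U,K_V\in L^\infty$ such that
$\Lambda_V\ge\delta I$ and $\Lambda_U\ge\delta I$ a.e.\ for some $\delta>0$,
and
\begin{align}
P_1&=\mathcal I\bigl[P_1F_U+F_U^*P_1+G_U^*P_1G_U-M^*M-K_U^*K_U
-\Upsilon_V\Lambda_V^{-1}\Upsilon_V^*\bigr],&
K_V&=-\Lambda_V^{-1}\Upsilon_V^*,\label{eq:c1}\\
P_2&=\mathcal I\bigl[P_2F_V+F_V^*P_2+G_V^*P_2G_V+M^*M
-\Upsilon_U\Lambda_U^{-1}\Upsilon_U^*\bigr],&
K_U&=-\Lambda_U^{-1}\Upsilon_U^*.\label{eq:c2}
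\end{align}
\end{assum}

\begin{thm} \textit{(Nash verification)}\label{thm:nash}
If Assumptions~\ref{as:main}, \ref{as:N}, and~\ref{as:coupled} hold, then
$(K_U,K_V)$ is a closed-loop Nash equilibrium on $[t,T]$, and
$\|\mathcal L_{K_U}\|<\gamma$.
\end{thm}

\begin{pf}
With $u=K_UX$, system \eqref{eq:system} is \eqref{eq:dist} with $(A_1,A_2)$
replaced by $(F_U,G_U)$ and with the output coefficient
$\widetilde Mx=(Mx,NK_Ux)$. Since
$\widetilde M^*\widetilde M=M^*M+K_U^*K_U$, equation \eqref{eq:c1} is the
bounded-real equation of this system, with cost $J_1$ and feedback $K_V$.
Lemma~\ref{lem:square} gives the first inequality in \eqref{eq:nash}, and
Theorem~\ref{thm:sbrl} gives $\|\mathcal L_{K_U}\|<\gamma$.

With $v=K_VX$, system \eqref{eq:system} is \eqref{eq:dist} with input $u$ and
with $(A_1,A_2,C_1,C_2)$ replaced by $(F_V,G_V,B_1,B_2)$. Equation
\eqref{eq:c2} is $\Ric(M^*M,I)$ for this system, with cost $J_2$ and feedback
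$K_U$. Lemma~\ref{lem:square} gives the second inequality.
\end{pf}

\section{An Illustrative Scalar Example}\label{sec:example}

Take $H=V=Z_1=\mathbb R$, $A=A_1=A_2=C_1=0$, $M=1$, and $C_2=b(\cdot)$ bounded
and measurable. Then $dX=bv\,dW$, and the It\^o isometry gives
\[
\|\mathcal Lv\|_t^2=\E\int_t^T(T-s)b(s)^2v(s)^2\,ds,\qquad
\|\mathcal L\|^2=\operatorname*{ess\,sup}_{t\le s\le T}\,(T-s)b(s)^2.
\]
Here $\Phi=0$, so the construction in Lemma~\ref{lem:penalty} yields
\[
P(s)=-(T-s),\qquad
\theta(s)=\max\bigl\{0,\ \eta(1+T-s)+(T-s)b(s)^2-\gamma^2\bigr\}.
\]
The penalty vanishes a.e.\ for some $\eta>0$ exactly when
$\|\mathcal L\|<\gamma$.

Now let $b=b_0\mathbf 1_{[t,\sigma)}$, where $t<\sigma<T$ and
$(T-\sigma)b_0^2>\gamma^2$. The unpenalized weight $\gamma^2-(T-s)b(s)^2$
equals $\gamma^2$ on $[\sigma,T]$ and is negative on $[t,\sigma)$. Thus, for
measurable coefficients, bounds on $P$ and its weight over a terminal interval
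do not by themselves give any strongly regular extension. The penalized
solution exists on all of $[t,T]$ before the weight is tested, so no extension
step is required.

\section{Concluding Remarks}\label{sec:conclusion}

The proof of Theorem~\ref{thm:sbrl} keeps three elementary parts of the
arguments in \cite{sly,lu,shen}: completion of squares, a lower bound on the
cost, and the pulse test. The contraction principle, which \cite{shen} already
needs for the linear Lyapunov equation, is applied here directly to the
penalized Riccati equation. This removes the representation and positivity
theory of Lyapunov equations, the feedback iteration, its monotonicity and
convergence estimates, and the passage to the limit. The Fubini argument in
Lemma~\ref{lem:square} removes the approximation of the generator, the
mollification in time, and the truncation of the data. Uniqueness is read off
from the value of the problem.

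As in \cite{shen}, Theorem~\ref{thm:nash} is conditional on the solvability of
the coupled equations. The short-interval and heat-equation existence results
of that paper rest on separate arguments and are not reproved here.

\end{document}
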